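# A NECESSARY AND SUFFICIENT CONDITION FOR THE SMOOTHNESS OF THE PARAMETER-TO-STATE OPERATOR IN SEISMIC TOMOGRAPHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods for full-waveform inversion differentiate the elastic wavefield with respect to the material. Known differentiability theorems give sufficient conditions in terms of time derivatives of the source. We prove a condition that is also necessary. The elastic tensor may vary in any Banach space embedded in $L^\infty$, and the source is any element of the usual finite-energy classes that stops before the final time. For every $r>0$, the parameter-to-state operator is of Hölder–Zygmund class $r$ near a given medium if and only if the energy left in the normal modes of frequency at least $N$ is $O(N^{-2r})$, uniformly for nearby media.

We evaluate this condition for fixed density $\rho$, $L^\infty$ variations of a positive definite tensor, and sources $s(t)\rho w$ with a non-rigid field $w\in H^1$. The operator is then $C^\infty$ exactly when $s$ is. Under a mild regularity assumption on the medium at one point of the source, it is $C^k$ exactly when $\hat s(\xi)=O(|\xi|^{1-k})$. We also show that a smoothly windowed least-squares misfit is $C^2$ for all the finite-energy sources considered, provided that the data have one square-integrable time derivative.

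**Key words.** full-waveform inversion, elastic wave equation, Fréchet differentiability, Hölder–Zygmund classes, normal modes

**AMS subject classifications.** 35B30, 35L53, 35R30, 86A15

## 1. Introduction

Full-waveform inversion fits simulated seismograms to recorded ones by adjusting the coefficients of the elastic wave equation. Gradient and Newton methods for this task rest on derivatives of the wavefield with respect to these coefficients. A change of the wave speed moves the wavefronts, so these derivatives need not exist in the space in which the equation is well posed.

Let $V=H^1(\Omega)^d$, $H=L^2(\Omega)^d$, $I=(0,T)$ and $X=C(\bar I;V)\cap C^1(\bar I;H)$. Boehm and Ulbrich [3, Theorem 2.14] showed that, for fixed density, the state in $X$ is a $C^{k,1}$ function of the $L^\infty$ elastic parameters if the source lies in $H^{k+2}(I;V^*)$ and vanishes near $t=0$.

Dependence on bounded measurable coefficients had been studied earlier by Stolk [13]. For first-order systems, Blazek, Stolk and Symes [2, Theorem 9] obtain $C^k$ dependence in the graph norm from $k+1$ time derivatives of an $L^2$-valued source. They also point out that the loss cannot be avoided for that class of sources as a whole. Kirsch and Rieder [9, 10] treat first and higher derivatives for abstract evolution equations, and Gerken [6] allows time-dependent operators. All these theorems give sufficient conditions. We know of no earlier result that determines the smoothness produced by a given source.

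Our main result, Theorem 3.2, does this. For sources that stop before time $T$, it shows that three properties are equivalent:

- The state is of Hölder–Zygmund class $r$ with respect to all parameters.
- The final velocity is of this class, uniformly for nearby media, when all wave speeds are multiplied by a single number.
- The energy radiated into frequencies above $N$ is $O(N^{-2r})$, uniformly for nearby media.

The density may be among the unknowns. The only structural requirement is that the parameter space contains the multiples of each of its elastic tensors. For noninteger $r$ the class is the usual Hölder class, and for integer $r$ it is the Zygmund class.

For the separable sources used in practice we obtain an explicit answer, which also covers the classical integer orders. Let the density be fixed, let a positive definite tensor vary in $L^\infty$, and let $f=s(t)\rho w$ with non-rigid $w\in V$. Suppose that $\Psi/\rho$ is continuous at one point of the support of $\varepsilon(w)$ and that $\rho$ is $H^1$ near that point. Theorem 4.2 then gives
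$$C^{k,1}\quad\Longleftrightarrow\quad C^{k+1}\quad\Longleftrightarrow\quad \hat s(\xi)=O(|\xi|^{-k}).$$
In comparison, [3] requires $s\in H^{k+2}$ for $C^{k,1}$.

Several ideas in the proofs are classical. Coercivity estimates in the Laplace domain go back to Bamberger and Ha Duong [1], and the excitation coefficients of normal modes are standard in seismology [7]. Time-harmonic fields are known to be holomorphic in moduli with positive imaginary part; see [4], and see [12] for frequency-explicit domains of holomorphy. Lemma 3.1 adapts an argument of Hardy and Littlewood [8] to a wedge in a Banach space. The principle that curves with tangents inside the cone carry information about boundary values in all directions appears in [11]. Microstructure tuned to the wavelength was used for counterexamples in [5].

Section 2 introduces the setting and the basic estimates. The criterion is proved in section 3 and evaluated for separable sources in section 4. Section 5 treats the misfit functional.

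## 2. The elastic wave equation

### 2.1. Material parameters and sources

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\mathbb E$ be the space of real elastic tensors, viewed as symmetric linear maps on symmetric matrices. For a medium $m=(\rho,\Psi)$ we set
$$\langle A(\Psi)v,w\rangle=\int_\Omega\Psi\varepsilon(v):\varepsilon(w)\,dx,\qquad \varepsilon(v)=\tfrac12(\nabla v+\nabla v^T).$$
The state $u(m)\in X$ is the weak solution of the traction-free problem
$$\rho u_{tt}+A(\Psi)u=f,\qquad u(0)=u_t(0)=0.\tag{2.1}$$
Fix $0<T_0<T$. For $a\ge0$, let $\mathcal F^a$ consist of the sums of real functions $f_1\in H^{a+1}(\mathbb R;V^*)$ and $f_2\in H^a(\mathbb R;H)$, both supported in $[0,T_0]$. The following assumption is in force throughout.

ASSUMPTION 1.

(A1.1) The spaces $M_\rho\hookrightarrow L^\infty(\Omega)$ and $M_\Psi\hookrightarrow L^\infty(\Omega;\mathbb E)$ are real Banach spaces with continuous embeddings, and $\bar\rho\in L^\infty(\Omega)$. We write $M=M_\rho\times M_\Psi$.

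(A1.2) The set $G$ is open in $(\bar\rho+M_\rho)\times M_\Psi$. Every $(\rho,\Psi)\in G$ satisfies $\operatorname{ess\,inf}\rho>0$ and, for some $\beta_1,\beta_2>0$,
$$\langle A(\Psi)v,v\rangle+\beta_1\|v\|_H^2\ge\beta_2\|v\|_V^2\qquad\forall\,v\in V.$$

(A1.3) $f\in\mathcal F^0$.

REMARK 2.1. The parameterization $\bar\Psi+\Phi m$ of [3] is covered by $M_\rho=\{0\}$ and $M_\Psi=\mathbb R\bar\Psi+L^\infty(\Omega;\operatorname{ran}\Phi)$. Our sufficient conditions transfer to it by composition. The necessary conditions transfer as well if $\bar\Psi$ takes values in $\operatorname{ran}\Phi$, as in the inversion for both Lamé coefficients of an isotropic medium. The restriction $T_0<T$ matters only for necessity: a source that is still active at time $T$ can be extended, cut off, and treated on a longer interval.

All statements are local, so we fix $m_0=(\rho_0,\Psi_0)\in G$. Constants in $\lesssim$ and $\asymp$ are uniform for $m$ near $m_0$ and may depend on $f$. Spaces and operators are complexified where needed, and the pairing $\langle\cdot,\cdot\rangle$ is bilinear. Choose $\sigma\ge1$ such that, near $m_0$,
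$$\langle A(\Psi)v,\bar v\rangle+\frac{\sigma^2}{2}\int_\Omega\rho|v|^2dx\gtrsim\|v\|_V^2.\tag{2.2}$$

Since $V$ embeds compactly in $H$, each real medium has real normal modes $e_j$ with $A(\Psi)e_j=\lambda_j\rho e_j$ that form an orthonormal basis of $L^2(\rho\,dx)^d$. By (2.2), $\lambda_j\ge-\sigma^2/2$. We put
$$\omega_j=\sqrt{\max\{\lambda_j,0\}},\qquad Z_N=\{j:N\le\omega_j<2N\}.$$
Displacements have coefficients $v_j=\int\rho v\cdot e_j\,dx$, and forces have coefficients $F_j=\langle F,e_j\rangle$.

For $|z|\ge1$, let $\|v\|_z^2=|z|^2\|v\|_H^2+\|v\|_V^2$, with dual norm $\|\cdot\|_{z,*}$. By (2.2) and duality,
$$\|v\|_z^2\asymp\sum_j(|z|+\omega_j)^2|v_j|^2,\qquad \|F\|_{z,*}^2\asymp\sum_j\frac{|F_j|^2}{(|z|+\omega_j)^2}.\tag{2.3}$$

From now on $z=\sigma+i\omega$ with $\omega\in\mathbb R$. For $\omega\ge0$ and $0\le\eta\le1$ we have
$$|z^2+e^{i\eta}\lambda_j|\gtrsim(|z|+\omega_j)\,(1+\eta\omega_j+|\omega-\omega_j|).\tag{2.4}$$
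For $\lambda_j\ge0$, the two factors on the right are lower bounds, up to constants, for $|z+ie^{i\eta/2}\omega_j|$ and $|z-ie^{i\eta/2}\omega_j|$. For $\lambda_j<0$, the left side is at least $|z|^2/2$.

We write $\tilde f(z)=\int e^{-zt}f(t)\,dt$ and $\hat f(\xi)=\tilde f(i\xi)$. For $f\in\mathcal F^a$, Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\int_{\mathbb R}|z|^{2a+2}\|\tilde f(z)\|_{z,*}^2\,d\omega<\infty,\qquad\int_{\mathbb R}\|\tilde f(z)\|_{z,*}\,d\omega<\infty.\tag{2.5}$$

Finally, if $\phi\in L^1(\mathbb R)$ is supported in $[0,T_0]$ and $\theta\in\{0,\sigma\}$, then for every $n$
$$|\tilde\phi(\theta+i\xi)|\le C_n\int_{\mathbb R}(1+|\xi-\xi'|)^{-n}|\hat\phi(\xi')|\,d\xi'.\tag{2.6}$$
Indeed, $2\pi\tilde\phi(\theta+i\,\cdot)=\hat\chi*\hat\phi$ for any $\chi\in C_c^\infty(\mathbb R)$ that equals $e^{-\theta t}$ on $[0,T_0]$.

### 2.2. Resolvent estimates and representation of the state

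Let $p_0=(0,\Psi_0)\in M$. We use complex media in the open wedge
$$W_\kappa=\{m+i\tau p:\ m,p\text{ real},\ \|m-m_0\|_M<\kappa,\ \|p-p_0\|_M<\kappa,\ 0<\tau<\kappa\}.$$
For real or complex media we write $R(m,z)=(z^2\rho+A(\Psi))^{-1}$.

LEMMA 2.2. *There is $\kappa\in(0,1)$ such that, for $m,p$ as in the definition of $W_\kappa$, $0\le\tau<\kappa$ and $\omega\ge0$, the inverse exists and*
$$\|R(m+i\tau p,z)F\|_z\lesssim\frac{\|F\|_{z,*}}{\tau+|z|^{-1}}.\tag{2.7}$$
*For $\tau=0$ this holds for all real $\omega$.*

*Proof.* Write $m=(\rho,\Psi)$, $p=(p_\rho,p_\Psi)$ and $z=|z|e^{i\theta}$ with $0\le\theta<\pi/2$. For $v\in V$ consider the real numbers
$$b_1=\int\rho|v|^2,\quad b_2=\int p_\rho|v|^2,\quad a_1=\langle A(\Psi)v,\bar v\rangle,\quad a_2=\langle A(p_\Psi)v,\bar v\rangle.$$
The quadratic form of the operator is $\ell=z^2(b_1+i\tau b_2)+a_1+i\tau a_2$. A direct computation gives
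$$\begin{aligned}\operatorname{Re}\big[e^{-i\theta}(1-\tfrac{i\tau}2)\ell\big]
={}&\cos\theta\,\big[|z|^2(b_1+\tfrac{\tau^2}2b_2)+a_1+\tfrac{\tau^2}2a_2\big]\\
&+\tau\sin\theta\,\big[|z|^2(\tfrac12b_1-b_2)+a_2-\tfrac12a_1\big].\end{aligned}$$
Up to errors $O(\kappa)\|v\|_z^2$, the two brackets equal $|z|^2b_1+a_1$ and half of this number. By (2.2), both are $\gtrsim\|v\|_z^2$ for small $\kappa$. Moreover, $\cos\theta+\tau\sin\theta\ge\max\{|z|^{-1},\tau\}$. The Lax–Milgram lemma yields (2.7). For $\tau=0$, negative $\omega$ follows by conjugation. ∎

LEMMA 2.3. *Let $m$ be real and near $m_0$. If $g$ is $V^*$-valued and $[g]^2:=\int|z|^2\|g(z)\|_{z,*}^2\,d\omega<\infty$, then*
$$\frac1{2\pi}\int_{|\omega|<N}e^{zt}R(m,z)g(z)\,d\omega\tag{2.8}$$
*has norm $\lesssim[g]$ in $X$ and converges in $X$ as $N\to\infty$. For $g=\tilde f$, the limit is the unique solution $u(m)\in X$ of* (2.1).

*Proof.* Denote (2.8) by $v$ and set $d_j=\big||\omega|-\omega_j\big|$. By (2.4),
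$$(1+\omega_j)|v_j(t)|+|v_j'(t)|\lesssim\int\frac{|g_j|}{1+d_j}\,d\omega\le\int\frac{|z||g_j|}{|z|+\omega_j}\Big(\frac2{1+d_j}+\frac1{|z|}\Big)d\omega,$$
where we used $|z|+\omega_j\le2|z|+d_j$. The last factor is bounded in $L^2(d\omega)$ independently of $j$. The Cauchy–Schwarz inequality and (2.3) give the norm bound. Applying this bound to the tails of $g$ gives convergence.

For $g=\tilde f$, Laplace inversion shows that the coefficients of the limit solve $u_j''+\lambda_ju_j=f_j$ with zero initial values. For $u\in X$ these equations are equivalent to (2.1), and they determine $u$. ∎

## 3. Smoothness of the parameter-to-state operator

Write $r>0$ as $r=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. Let $\Delta_h^2g(x)=g(x+h)-2g(x)+g(x-h)$. A map $g$ on a ball is *of class $\Lambda^r$* if it has bounded continuous Fréchet derivatives up to order $k$ and

- $D^kg$ is $\beta$-Hölder continuous, in the case $\beta<1$;
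- $\|\Delta_h^2D^kg\|\le C\|h\|$, in the case $\beta=1$.

In both cases $\|\Delta_h^2D^kg\|\lesssim\|h\|^\beta$. Locally, $C^{k+1}\subset C^{k,1}\subset\Lambda^{k+1}$.

### 3.1. Boundary values of holomorphic maps

We rotate the elastic tensor in the complex plane by $\Theta_\eta(\rho,\Psi)=(\rho,e^{i\eta}\Psi)$. The next lemma turns an estimate in this one direction into smoothness in all directions.

LEMMA 3.1. *Let $U$ be a holomorphic map from $W_\kappa$ to a complex Banach space with $\|U(m+i\tau p)\|\lesssim\tau^{-1}$. Let $K>r$ be an integer, and suppose that*
$$\|\partial_\eta^K\,U(\Theta_\eta m)\|\lesssim\eta^{r-K}\tag{3.1}$$
*for all real $m$ near $m_0$ and all small $\eta>0$. Then $U_0(m)=\lim_{\eta\downarrow0}U(\Theta_\eta m)$ exists and is of class $\Lambda^r$ near $m_0$.*

*Proof.* Set $g_\eta(\mu)=\partial_\eta^KU(\Theta_\eta\mu)$. This map is holomorphic on $\Theta_\eta^{-1}W_\kappa$.

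*Step 1: a crude bound.* Suppose that $\|m-m_0\|$, $\|p-p_0\|$, $\tau\ge0$ and $\eta>0$ are all at most $\epsilon\le1$. Let $\eta'$ and $h$ be complex, with $|\eta'-\eta|$ and $\|h\|$ at most $\epsilon(\tau+\eta)$. Expanding the exponential gives
$$\Theta_{\eta'}(m+i\tau p+h)=m+i(\tau+\eta)p_0+O(\epsilon(\tau+\eta)).\tag{3.2}$$
For any prescribed $\kappa'>0$, this point therefore lies in $W_{\kappa'}$, with $\tau+\eta$ in the role of $\tau$, once $\epsilon$ is small. Fix such an $\epsilon$ for $\kappa'=\kappa$, small enough also for (3.1). Cauchy's estimate in $\eta'$ yields
$$\|g_\eta(m+i\tau p)\|\lesssim(\tau+\eta)^{-K-1}.\tag{3.3}$$

*Step 2: extension of (3.1) into the wedge.* Let $a=\epsilon/(2+2\|p_0\|)$, $\|m-m_0\|\le\epsilon/2$ and $\|p-p_0\|\le\epsilon$. The function
$$\zeta\mapsto(a^2-\zeta^2)^{K+1}g_\eta(m+\zeta p)$$
is holomorphic near the closed half-disc $|\zeta|\le a$, $\operatorname{Im}\zeta\ge0$. On the diameter it is $O(\eta^{r-K})$ by (3.1). On the arc we have $|a^2-\zeta^2|=2a\operatorname{Im}\zeta$, so there it is $O(1)$ by (3.3). The maximum principle, evaluated at $\zeta=i\tau$, gives
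$$\|g_\eta\|\lesssim\eta^{r-K}\quad\text{on }W_a.\tag{3.4}$$

*Step 3: derivatives at real media.* By (3.2) with $\tau=0$, there is $\epsilon'\in(0,\epsilon)$ such that $\Theta_\eta(m+h)\in W_a$ whenever $m$ is real, $\|m-m_0\|\le\epsilon'$, $0<\eta\le\epsilon'$, and $h$ is complex with $\|h\|\le\epsilon'\eta$. The group property of $\Theta$ gives $g_{2\eta}=g_\eta\circ\Theta_\eta$. Hence (3.4) and Cauchy's estimates in $h$ imply
$$\|D^ng_\eta(m)\|\le C_n\eta^{r-K-n},\qquad n\ge0,\quad 0<\eta\le\epsilon'.\tag{3.5}$$

*Step 4: integration in $\eta$.* Apply Taylor's formula to $\eta\mapsto U(\Theta_\eta m)$ with base point $\epsilon'$, and let the evaluation point tend to zero. By (3.5) the limit exists, and
$$U_0(m)=P(m)+\frac{(-1)^K}{(K-1)!}\int_0^{\epsilon'}\eta^{K-1}g_\eta(m)\,d\eta,$$
where $P$ is holomorphic near $m_0$. The $n$th derivative of the integrand is $O(\eta^{r-n-1})$, so we may differentiate $k$ times under the integral. For $l\in\{1,2\}$ with $l>\beta$, the $l$th difference with step $h$ of the $k$th derivative is bounded by a constant times
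$$\int_0^\infty\eta^{\beta-1}\min\{1,\|h\|/\eta\}^l\,d\eta\lesssim\|h\|^\beta.\qquad∎$$

### 3.2. The criterion

If $\omega_j>0$ and $t\ge T_0$, then $u_j'(t)+i\omega_ju_j(t)=e^{i\omega_jt}\hat f_j(\omega_j)$. Therefore
$$\mathcal E(m,N):=\sum_{\omega_j\ge N}|\hat f_j(\omega_j)|^2=\sum_{\omega_j\ge N}\Big|\int_0^{T_0}e^{-i\omega_jt}\langle f(t),e_j\rangle\,dt\Big|^2$$
is twice the mechanical energy that the source leaves in the modes of frequency at least $N$. It does not depend on the choice of eigenbasis.

THEOREM 3.2. *Let Assumption 1 hold, and let $m_0\in G$ and $r>0$. The following statements are equivalent.*

*(a) The map $m\mapsto u(m)\in X$ is of class $\Lambda^r$ near $m_0$.*

*(b) For some $\delta>0$, the curves*
$$(1-\delta,1+\delta)\ni c\mapsto u_t(\rho,c^2\Psi)(T)\in H$$
*are of class $\Lambda^r$, with bounds that are uniform for $(\rho,\Psi)$ near $m_0$.*

*(c) There is $C$ such that $\mathcal E(m,N)\le CN^{-2r}$ for all $N\ge1$ and all $m$ near $m_0$.*

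*Proof.* We repeatedly use that $(\rho,c^2\Psi)$ has the same modes as $(\rho,\Psi)$, with frequencies $c\omega_j$. Write $|\cdot|_N$ for the norm of $\ell^2(Z_N)$. By (2.3),
$$\int|(f_j(t))|_N\,dt\lesssim N\|f\|_{L^1(\mathbb R;V^*)}\lesssim N.\tag{3.6}$$

**(a) implies (b).** Restrict the map to the line $b\mapsto(\rho,b\Psi)$ and substitute $b=c^2$. Hölder–Zygmund classes on intervals are preserved by smooth changes of variable.

**(b) implies (c).** For $j\in Z_N$, the $j$th coefficient of the curve in (b) is
$$\gamma_j(c)=\int_0^{T_0}\cos\big(c\omega_j(T-t)\big)f_j(t)\,dt.$$
We use this formula to define $\gamma_j$ for all real $c$. Choose a Schwartz function $\psi$ such that $\check\psi(\xi)=\int e^{i\xi y}\psi(y)\,dy$ vanishes for $\xi\le0$ and satisfies
$$(i\xi)^k\big(\cos(\xi/T)-1\big)\check\psi(\xi)=1\qquad\text{for }T-T_0\le\xi\le2T.$$
This is possible because the prefactor has no zero on that interval. The numbers $\omega_j(T-t)/N$ with $j\in Z_N$ and $t\in[0,T_0]$ lie in the same interval. Splitting the cosine in $\gamma_j$ into exponentials therefore gives
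$$e^{i\omega_jT}\hat f_j(\omega_j)=N^{-k}\int_{\mathbb R}\psi(y)\,\big(\Delta^2_{1/(NT)}\gamma_j^{(k)}\big)(1+y/N)\,dy.\tag{3.7}$$

For large $N$ and $|y|\le\delta N/2$, statement (b) bounds the $|\cdot|_N$-norm of the second difference by $CN^{-\beta}$. For all $y$, (3.6) bounds it by $CN^{k+1}$. Since $\psi$ decays rapidly, (3.7) yields $|(\hat f_j(\omega_j))|_N\lesssim N^{-r}$. For bounded $N$ this follows directly from (3.6). Summing the squares over $Z_N,Z_{2N},Z_{4N},\dots$ proves (c).

**(c) implies (a).** For $\mu\in W_\kappa$ define
$$U(\mu)(t)=\frac1\pi\int_0^\infty e^{zt}R(\mu,z)\tilde f(z)\,d\omega.$$
We have $\|e^{z\,\cdot}v\|_X\lesssim\|v\|_z$. By (2.5) and (2.7), the integral converges in $X$, locally uniformly in $\mu$. Thus $U$ is holomorphic and $\|U(m+i\tau p)\|_X\lesssim\tau^{-1}$.

For real $m$, the coefficients of $U(\Theta_\eta m)$ in the modes of $m$ are
$$\frac1\pi\int_0^\infty e^{zt}q_j\tilde f_j(z)\,d\omega,\qquad q_j=(z^2+e^{i\eta}\lambda_j)^{-1}.\tag{3.8}$$
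By (2.4) and dominated convergence, and because $f$ is real, their real parts tend to $u_j(t)$ as $\eta\downarrow0$. It therefore suffices to verify (3.1) for an integer $K>r$. Lemma 3.1 then shows that $u=\operatorname{Re}U_0$ is of class $\Lambda^r$.

Choose $\delta\le1/4$ such that (c) applies to $(\rho,c^2\Psi)$ for $|c-1|\le2\delta$ and all $m$ in a smaller neighborhood of $m_0$. For $N\ge2$ and these $c$ we have
$$|(\hat f_j(c\omega_j))|_N\lesssim N^{-r}.$$
For all other real $c$, this norm is $O(N)$ by (3.6). Substituting $\xi'=c\omega_j$ in (2.6) gives, for $j\in Z_N$,
$$|\tilde f_j(\sigma+ib\omega_j)|\le C_n\int_{\mathbb R}\frac{N\,|\hat f_j(c\omega_j)|}{(1+N|b-c|)^n}\,dc.$$
With $n\ge r+2$, Minkowski's inequality yields
$$|(\tilde f_j(\sigma+ib\omega_j))|_N\lesssim N^{-r}\qquad\text{for }|b-1|\le\delta.\tag{3.9}$$

Now differentiate (3.8) $K$ times in $\eta$, using
$$|\partial_\eta^Kq_j|\lesssim|q_j|\,(1+|\lambda_jq_j|)^K.$$
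Call a pair $(j,\omega)$ *resonant* if $\omega_j\ge2$ and $|\omega-\omega_j|\le\delta\omega_j$.

For nonresonant pairs, $1+|\omega-\omega_j|\gtrsim|z|+\omega_j$. Hence (2.4) gives $|\partial_\eta^Kq_j|\lesssim(|z|+\omega_j)^{-2}$. By (2.3) and (2.5), these pairs contribute at most $C\int\|\tilde f\|_{z,*}\,d\omega\lesssim1$ to the norm in $X$.

For resonant pairs with $j\in Z_N$, write $\omega=b\omega_j$. Then (2.4) gives
$$|\partial_\eta^Kq_j|\lesssim\omega_j^{-2}\,(N^{-1}+\eta+|b-1|)^{-K-1}.$$
The norm of $X$ contributes one factor of order $\omega_j$, and $d\omega=\omega_j\,db$ contributes another. By Minkowski's inequality and (3.9), the resonant part of the block $Z_N$ has norm in $X$ at most
$$C\int_{|b-1|\le\delta}\frac{|(\tilde f_j(\sigma+ib\omega_j))|_N}{(N^{-1}+\eta+|b-1|)^{K+1}}\,db\lesssim N^{-r}\min\{N,\eta^{-1}\}^K.$$
Since $0<r<K$, the sum over $N=2,4,8,\dots$ is $O(\eta^{r-K})$. This proves (3.1). ∎

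The criterion gives the optimal Sobolev exponent at every real order and for every medium.

COROLLARY 3.3. *Let $r>0$. If $f\in\mathcal F^r$, then $u$ is of class $\Lambda^r$ near every point of $G$. For every $m_0\in G$ there is a source $f\in H^{r+1}(\mathbb R;V^*)\cap H^r(\mathbb R;H)$, supported in $[0,T_0]$, for which $u$ is not of class $\Lambda^{r'}$ near $m_0$ for any $r'>r$.*

*Proof.* For $j\in Z_N$, the one-dimensional Sobolev inequality gives
$$|\hat f_j(\omega_j)|^2\lesssim\int_N^{2N}\big(|\hat f_j|^2+|\hat f_j'|^2\big)\,d\xi.$$
Sum over $j\in Z_N$, and apply (2.3) and Plancherel's theorem to $f$ and $tf$. The result is $O(N^{-2r})$, which gives (c).

For the second claim, choose distinct modes $e_{j_n}$ of $m_0$ with frequencies $\nu_n\ge2^n$, and a real $\chi\in C_c^\infty(0,T_0)$ with nonzero integral. By (2.3),
$$f=\sum_{n\ge1}n^{-1}\nu_n^{-r}\chi(t)\cos(\nu_nt)\,\rho_0e_{j_n}$$
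lies in the stated spaces. For large $n$ we have $|\hat f_{j_n}(\nu_n)|\asymp n^{-1}\nu_n^{-r}$. Thus (c) fails for every $r'>r$. ∎

Condition (c) can also hold without any time regularity.

EXAMPLE 3.4. As in [3, Example 3.4], let $d\le3$, fix $\rho$, and allow variations of class $H^2$. That is, take $M_\Psi=\mathbb R\bar\Psi+\Phi(H^2(\Omega)\cap H_0^1(\Omega))^n$. Suppose that $\rho$ and $\bar\Psi$ are smooth on a ball $B\subset\Omega$. Let $f=s(t)F$ with $F\in C_c^\infty(B)^d$ and any $s\in L^2(0,T_0)$.

The field $\rho^{-1}A(\Psi)(F/\rho)$ has coefficients $\lambda_jF_j$ and is bounded in $V$, locally uniformly in $\Psi$. Hence $\sum\omega_j^6|F_j|^2\lesssim1$. Since $\hat s$ is bounded, $\mathcal E(m,N)\lesssim N^{-6}$. The state is therefore of class $\Lambda^3$, and in particular $C^2$.

### 3.3. Integer orders

The next theorem gives classical derivatives at the integer endpoints. Part (i) is close in spirit to [2, 9, 10]. It strengthens the conclusion $C^{k,1}$ of [3, Theorem 2.14] to $C^{k+1}$ for the same sources. Part (ii) will be shown to be optimal in section 4.

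THEOREM 3.5. *Let $k\ge1$ be an integer. The map $u:G\to X$ is $k$ times continuously Fréchet differentiable in each of the following cases.*

*(i) $f\in\mathcal F^k$.*

*(ii) $M_\rho=\{0\}$ and $f=s(t)\rho w$, where $w\in V$, $s\in L^2(\mathbb R)$ is supported in $[0,T_0]$, and $\hat s(\xi)=O(|\xi|^{1-k})$ as $|\xi|\to\infty$.*

*Proof.* For $h=(h_\rho,h_\Psi)\in M$, let $B_h=z^2h_\rho+A(h_\Psi)$. Then $\|B_hv\|_{z,*}\lesssim\|h\|\,\mathsf n_z(v)$, where $\mathsf n_z(v)=\|v\|_z$ in case (i) and $\mathsf n_z(v)=\|v\|_V$ in case (ii).

The function $\tilde u=R(m,z)\tilde f(z)$ is analytic in $m$, with
$$D^n\tilde u[h_1,\dots,h_n]=(-1)^n\sum_\pi RB_{h_{\pi(1)}}\cdots RB_{h_{\pi(n)}}\tilde u,\tag{3.10}$$
where $\pi$ runs over all permutations. By (2.7), this has the form $Rg$ with
$$\|g\|_{z,*}\lesssim|z|^{n-1}\mathsf n_z(\tilde u)\prod_i\|h_i\|.$$
Let $u^N(m)$ denote (2.8) with $g=\tilde f$. It is a smooth function of $m$ and tends to $u(m)$. For $1\le n\le k$ and $N'>N$, Lemma 2.3 gives
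$$\|D^n(u^{N'}-u^N)(m)\|^2\lesssim t_N(m):=\int_{|\omega|\ge N}|z|^{2k}\,\mathsf n_z(\tilde u)^2\,d\omega.$$

It suffices to show that $t_N\to0$ uniformly on compact subsets of a ball around $m_0$. The limits of the $D^nu^N$ are then continuous in the operator norm, and integration along segments identifies them as the Fréchet derivatives of $u$.

In case (i), the convergence follows from (2.5) and (2.7). In case (ii), (2.6) gives $|\tilde s(z)|\lesssim|z|^{1-k}$. Since $\tilde u_j=\tilde s\,w_j/(z^2+\lambda_j)$, (2.3) and (2.4) yield
$$\begin{aligned}t_N(m)&\lesssim\sum_j(1+\omega_j)^2w_j^2\int_{|\omega|\ge N}\frac{d\omega}{(1+||\omega|-\omega_j|)^2}\\
&\lesssim\frac1N+\sum_{\omega_j\ge N/2}\omega_j^2w_j^2\lesssim\frac1N+\|A(\Psi)w\|_{N,*}^2.\end{aligned}$$
We have $\|F\|_{N,*}\le\|F\|_{V^*}$ on $V^*$, and $\|F\|_{N,*}\le\|F\|_H/N$ on the dense subspace $H$. Hence $\|\cdot\|_{N,*}\to0$ uniformly on compact subsets of $V^*$. As $\Psi\mapsto A(\Psi)w$ is continuous, the claim follows. ∎

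## 4. Separable sources

We now determine what condition (c) requires of the source wavelet when the elastic tensor varies in $L^\infty$.

ASSUMPTION 2.

(A2.1) $M_\rho=\{0\}$ and $M_\Psi=L^\infty(\Omega;\mathbb E_0)$ for a linear subspace $\mathbb E_0\subset\mathbb E$. The tensor $\Psi_0$ is uniformly positive definite.

(A2.2) $f=s(t)\rho w$, where $s\in L^2(\mathbb R)$ is real and supported in $[0,T_0]$, and $w\in V$ satisfies $\varepsilon(w)\not\equiv0$.

For the sharp result we add a local condition.

ASSUMPTION 3. There is a point $x_0\in\Omega$ in the support of $\varepsilon(w)$ such that $\Psi_0/\rho$ is continuous at $x_0$ and $\rho$ is of class $H^1$ near $x_0$.

The space $\mathbb E_0$ may consist of all tensors, of the isotropic ones, or of the isotropic ones with a fixed Poisson ratio. In [3], the density is a multiplier of $H^1(\Omega)$ and is bounded away from zero. In that setting $\rho\in H^1(\Omega)$, and every nonzero smoothed point source $F\in C_c^\infty(\Omega)^d$ has the form $\rho w$ required in (A2.2).

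### 4.1. Resonant laminates

The following lemma shows that arbitrarily weak layering couples a fixed source to any prescribed high frequency.

LEMMA 4.1. *Let Assumption 2 hold, and let $\mathcal N$ be a neighborhood of $\Psi_0$. There are $c_0>0$ and, for all large $\xi$, tensors $\Psi_\xi\in\mathcal N$ and numbers $1\le\ell_\xi=o(\xi)$ such that the modes of $(\rho,\Psi_\xi)$ satisfy*
$$\sum_{|\omega_j-\xi|\le\ell_\xi}\omega_j^2w_j^2\ge c_0.\tag{4.1}$$
*Under Assumption 3, the numbers $\ell_\xi$ can be chosen bounded.*

*Proof.* Fix a small $\delta>0$. Choose a constant positive definite tensor $C_0\in\mathbb E_0$ and a measurable set $Q\subset\Omega$ on which $|\Psi_0/\rho-C_0|\le\delta$ and $\varepsilon(w)\not\equiv0$. Any $C_0$ in the essential range of $\Psi_0/\rho$ on $\{\varepsilon(w)\ne0\}$ will do. Under Assumption 3, we take $C_0=(\Psi_0/\rho)(x_0)$ and let $Q$ be a small ball around $x_0$.

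Write $y\odot n=\frac12(yn^T+ny^T)$. For each unit vector $n$, the map $y\mapsto(C_0(y\odot n))n$ is symmetric and positive definite. For an eigenvector $y$ with eigenvalue $c^2$, set $\nu=n/c$ and $\Xi=C_0(y\odot\nu)$. Then $\Xi\nu=y$.

For each $n$ the eigenvectors span $\mathbb R^d$, so the matrices $\Xi$ span all symmetric matrices. We can therefore fix $y$, $\nu$ and a function $\varphi_0\in L^2(\Omega)$ vanishing outside $Q$ such that
$$\gamma:=\int_\Omega\rho\varphi_0\,\Xi:\varepsilon(w)\,dx\ne0.$$
Under Assumption 3, we take $\varphi_0\in C_c^\infty(Q)$.

With $\alpha=1+\delta$, define functions of period $(\alpha+1)\pi$ by
$$(a(\theta),\Sigma(\theta))=\begin{cases}(\alpha^2,\ \alpha\sin(\theta/\alpha)),&0\le\theta<\alpha\pi,\\ (1,\ -\sin(\theta-\alpha\pi)),&\alpha\pi\le\theta<(\alpha+1)\pi.\end{cases}$$
Then $\Sigma\in C^{1,1}(\mathbb R)$ and $a\Sigma''=-\Sigma$. The essential point is that $\Sigma$ has the nonzero mean $2\delta/\pi$. Below, $a$, $\Sigma$ and the derivatives of $\Sigma$ are evaluated at $\xi\,\nu\cdot x$. Define
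$$\Psi_\xi=\rho\,a\,C_0\ \text{ on }Q,\qquad\Psi_\xi=\Psi_0\ \text{ on }\Omega\setminus Q.$$
Since $\|\Psi_\xi-\Psi_0\|_\infty\lesssim\delta$, these tensors lie in $\mathcal N$ if $\delta$ was chosen small.

By density, we can choose $\varphi,\psi\in H_0^1(\Omega)$, depending on $\xi$, such that
$$\epsilon_\xi:=\|\varphi-\varphi_0\|_{L^2}+\|\psi-\rho\varphi_0\|_{L^2}+\xi^{-1}\big(1+\|\nabla\varphi\|_{L^2}+\|\nabla\psi\|_{L^2}\big)\to0.$$
Under Assumption 3, the choice $\varphi=\varphi_0$, $\psi=\rho\varphi_0$ gives $\epsilon_\xi=O(1/\xi)$.

Consider the displacement $v=-\xi^{-1}\varphi\Sigma'y$ and the stress $S=\psi\Sigma\,\Xi$. They satisfy
$$\begin{aligned}\varepsilon(v)&=-\varphi\Sigma''\,y\odot\nu-\xi^{-1}\Sigma'\,y\odot\nabla\varphi,\\ \operatorname{div}S+\xi^2\rho v&=\xi(\psi-\rho\varphi)\Sigma'y+\Sigma\,\Xi\nabla\psi.\end{aligned}$$
Because $\varphi_0$ vanishes outside $Q$, we have $\Psi_\xi(-\varphi_0\Sigma''y\odot\nu)=\rho\varphi_0\Sigma\,\Xi$. It follows that
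$$\|\Psi_\xi\varepsilon(v)-S\|_{L^2}\lesssim\epsilon_\xi,\qquad\|\operatorname{div}S+\xi^2\rho v\|_{L^2}\lesssim\xi\epsilon_\xi,\qquad\|v\|_V\lesssim1.$$
The stress $S$ has zero trace, so integration by parts gives $\|A(\Psi_\xi)v-\xi^2\rho v\|_{\xi,*}\lesssim\epsilon_\xi$. Here $\lambda_j=\omega_j^2$, and (2.3) turns this estimate into
$$\sum_j(\omega_j-\xi)^2v_j^2\lesssim\epsilon_\xi^2.\tag{4.2}$$
Moreover, $\Sigma(\xi\,\nu\cdot x)$ converges weak-$*$ in $L^\infty$ to its mean. Hence
$$\sum_j\omega_j^2v_jw_j=\int_\Omega\Psi_\xi\varepsilon(v):\varepsilon(w)\,dx\longrightarrow\frac{2\delta\gamma}\pi\ne0.\tag{4.3}$$

Set $\ell_\xi=L\xi\epsilon_\xi$ with a constant $L\ge1$. If $|\omega_j-\xi|>\ell_\xi$, then $\omega_j\le(1+\xi/\ell_\xi)|\omega_j-\xi|$. By (4.2) and $\sum\omega_j^2w_j^2\lesssim1$, these indices contribute $O(\epsilon_\xi+1/L)$ to (4.3). Fix $L$ large. For large $\xi$, the remaining indices then contribute at least $\delta|\gamma|/\pi$ in absolute value. Since $\sum\omega_j^2v_j^2\lesssim1$, the Cauchy–Schwarz inequality gives (4.1). ∎

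### 4.2. The exact condition on the wavelet

THEOREM 4.2. *Let Assumptions 1 and 2 hold, and let $r>0$.*

*(i) If $u$ is of class $\Lambda^r$ near $m_0$, then $\hat s(\xi)=o(|\xi|^{3/2-r})$. Consequently, $u$ is $C^\infty$ near $m_0$ if and only if $s\in C^\infty(\mathbb R)$.*

*(ii) If Assumption 3 also holds, then $u$ is of class $\Lambda^r$ near $m_0$ if and only if*
$$\hat s(\xi)=O(|\xi|^{1-r})\qquad\text{as }|\xi|\to\infty.\tag{4.4}$$
*For integer $r$, condition* (4.4) *is also equivalent to each of $u\in C^{r-1,1}$ and $u\in C^r$ near $m_0$.*

*Proof.* We have $\hat f_j=\hat s\,w_j$. If (4.4) holds, then
$$\mathcal E(m,N)\lesssim N^{-2r}\sum_j\omega_j^2w_j^2\lesssim N^{-2r},$$
so $u$ is of class $\Lambda^r$ by Theorem 3.2. For integer $r$, Theorem 3.5(ii) gives $u\in C^r$.

Conversely, suppose that $u$ is of class $\Lambda^r$ near $m_0$. By Theorem 3.2, there are $\delta\in(0,1/4]$ and a neighborhood $\mathcal N$ of $\Psi_0$ such that (c) holds for $(\rho,c^2\Psi)$ whenever $\Psi\in\mathcal N$ and $|c-1|\le\delta$.

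Apply Lemma 4.1 and cover the window in (4.1) by at most $3\ell_\xi$ unit intervals. One of them, $[\xi_1,\xi_1+1]$, has an index set $Z=\{j:\xi_1\le\omega_j\le\xi_1+1\}$ with
$$\sum_{j\in Z}w_j^2\gtrsim\frac1{\xi^2\ell_\xi}.\tag{4.5}$$
Moreover, $b:=\xi/\xi_1\to1$. Condition (c) gives
$$\sum_{j\in Z}|\hat s(c\omega_j)|^2w_j^2\lesssim\xi^{-2r}\qquad\text{for }|c-1|\le\delta.\tag{4.6}$$
For all other $c$ this sum is $O(1)$, because $\hat s$ is bounded.

For $j\in Z$ and large $\xi$ we have $|\xi-b\omega_j|\le2$. Thus (2.6) with $\theta=0$ and the Cauchy–Schwarz inequality give
$$|\hat s(\xi)|^2\le C_n\int_{\mathbb R}\frac{\xi\,|\hat s(c\omega_j)|^2}{(1+\xi|b-c|)^n}\,dc.$$
Take $n\ge2r+2$, multiply by $w_j^2$, and sum over $Z$. With (4.5) and (4.6) we obtain
$$|\hat s(\xi)|^2\lesssim\ell_\xi\,\xi^{2-2r}.$$
Negative frequencies follow because $s$ is real.

In general $\ell_\xi=o(\xi)$, which gives the bound in (i). A compactly supported function is smooth exactly when its Fourier transform decays rapidly, so the rest of (i) follows. Under Assumption 3, $\ell_\xi$ is bounded, which gives (4.4). The local inclusions $C^r\subset C^{r-1,1}\subset\Lambda^r$ complete the proof of (ii). ∎

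EXAMPLE 4.3. Let $s$ be a uniform B-spline of degree $n\ge0$ supported in $(0,T_0)$. Then $\hat s(\xi)=O(|\xi|^{-n-1})$, and this exponent is optimal. Under Assumptions 1–3, the state is $C^{n+2}$ and is not $C^{n+2,\beta}$ near $m_0$ for any $\beta>0$. Since $s\in H^n\setminus H^{n+1}$, [3, Theorem 2.14] yields only $C^{n-2,1}$, and only for $n\ge3$. In particular, the discontinuous boxcar wavelet ($n=0$) already gives a $C^2$ parameter-to-state operator.

## 5. Differentiability of the misfit functional

We return to the general setting of Assumption 1. Let $\Omega^{\rm obs}\subset\Omega$ be measurable and $g\in C_c^\infty(I)$. As in [3, (3.7)], consider
$$J_{\rm fit}(m)=\frac12\int_0^Tg(t)\,\|u(m)(t)-u^{\rm obs}(t)\|^2_{L^2(\Omega^{\rm obs})^d}\,dt.$$
By [3, Theorem 3.3], this functional is $C^n$ for sources in $H^{n+1}(I;V^*)$ that vanish near $t=0$. Its quadratic structure allows the loss of derivatives to be shared between two factors.

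THEOREM 5.1. *Let $a,b\ge0$, $f\in\mathcal F^a$ and $u^{\rm obs}\in H^b(I;L^2(\Omega^{\rm obs})^d)$. Then $J_{\rm fit}\in C^n(G)$ for every integer $n$ with*
$$0\le n\le a+1+\min\{a+1,b\}.$$

*Proof.* Extend $u^{\rm obs}$ to a compactly supported $H^b$ function on $\mathbb R$. Set $y(m,z)=\tilde u(m,z)-\tilde u^{\rm obs}(z)$ on $\Omega^{\rm obs}$, and let $z'=\sigma+i\omega'$. Laplace inversion in $L^2$ gives
$$J_{\rm fit}(m)=\frac1{8\pi^2}\iint\Gamma(\omega+\omega')\int_{\Omega^{\rm obs}}y(m,z)\cdot y(m,z')\,dx\,d\omega\,d\omega',$$
where $\Gamma(\theta)=\int g(t)e^{(2\sigma+i\theta)t}\,dt$ is a Schwartz function.

By (2.5), (2.7), (3.10) and $\|v\|_H\le\|v\|_z/|z|$, there is $\phi\in L^2(\mathbb R)$, independent of $m$ near $m_0$, such that for $0\le l\le n$
$$\|D^l\tilde u(m,z)\|_H\lesssim|z|^{l-a-1}\phi(\omega),\qquad\|\tilde u^{\rm obs}(z)\|_{L^2}\le|z|^{-b}\phi(\omega).$$
By the Leibniz rule and the bound on $n$, every derivative of the integrand of order at most $n$ is bounded by a finite sum of terms
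$$C|\Gamma(\omega+\omega')|\,|z|^p|z'|^q\,\phi(\omega)\phi(\omega')\qquad\text{with }p+q\le0.$$
Peetre's inequality gives $|z|^p|z'|^q\lesssim(1+|\omega+\omega'|)^{|p|}$. These majorants are therefore integrable by Young's inequality, and dominated convergence proves the claim. ∎

For $L^2$ data, a source in $H^n(\mathbb R;V^*)$ supported in $[0,T_0]$ thus gives $J_{\rm fit}\in C^n$. If $n\ge2$ and the data are of class $H^{n/2}$ in time, the source need only lie in $H^{n/2}(\mathbb R;V^*)$. Noise-free data from such a source have this regularity, by the estimate for $\tilde u$ in the proof. In particular, for $H^1$ data the Hessian exists and is continuous for every $f\in\mathcal F^0$.

## 6. Conclusion

Under Assumption 1, the Hölder–Zygmund smoothness of the parameter-to-state operator is determined exactly by the locally uniform decay of the radiated energy spectrum. It can be tested by rescaling all wave speeds by one factor. For separable sources satisfying Assumptions 2 and 3, the criterion reduces to a decay rate for the spectrum of the wavelet and also characterizes the classes $C^k$.

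Two questions remain open. For general sources and integer orders, we have characterized the Zygmund class, but not $C^k$ itself. For separable sources without Assumption 3, half an order separates the necessary condition in Theorem 4.2(i) from the sufficient condition (4.4).
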